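\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathrm d}
\newcommand{\T}{\mathsf T}
\newcommand{\Wt}{\mathcal W_2}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\OO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Sharp Query Bounds for Mean-Field Sampling\\ with Weak Confinement and Well-Conditioned Interaction}
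\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many evaluations of the potentials are needed to sample from the stationary distribution of a pairwise McKean--Vlasov SDE, to small constant accuracy in total variation. We assume that both potentials have bounded Hessians, that the interaction is $1$-strongly convex, and that the confinement is $\kappa^{-1}$-strongly convex. In every fixed dimension $d\ge2$, with unrestricted computation between queries, the answer is $\kappa^{(d-1)/(d+1)}$ up to logarithmic factors. Ordinary log-concave sampling in fixed dimension takes only $\Theta(\log\kappa)$ queries. The lower bound holds for all randomized algorithms, even when the interaction is a known quadratic and the target has condition number at most $2$. It excludes the accelerated rate $\sqrt\kappa$ for $d\ge4$, and becomes $\Omega(\kappa/\log^2\kappa)$ for $d\ge1+\log\kappa$. The matching algorithm combines cutting planes with a stratified estimator of the mean confining force.
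\end{abstract}

\section{Introduction}

Displacement convexity is the standard substitute for convexity when one optimizes over probability measures. A basic example is the energy
\begin{equation}\label{eq:energy}
\mathcal E(\mu)=\int V\,\D\mu+\frac12\iint W(x-y)\,\mu(\D x)\,\mu(\D y)+\int\log\mu\,\D\mu
\end{equation}
with a strongly convex confinement $V$ and an even convex interaction $W$. Its minimizer solves
\begin{equation}\label{eq:stat}
\pi\propto\exp(-V-W*\pi)
\end{equation}
and is stationary for the McKean--Vlasov equation $\D X_t=-(\nabla V+\nabla W*\pi_t)(X_t)\,\D t+\sqrt2\,\D B_t$, where $\pi_t$ is the law of $X_t$.

Kook, Zhang, Chewi, Erdogdu, and Li~\cite{KZC} sample from $\pi$ by running a log-concave sampler on an $N$-particle Gibbs measure. One of their contributions is that, for convex potentials, the interaction need not be weak. The cost is a high power of the condition number $\kappa$, the ratio of the smoothness of the potentials to the strong convexity of $V$. The entries of their Table~1 multiply to $\kappa^3$ evaluations of $\nabla V$ in a normalized Wasserstein distance and $\kappa^{11/2}$ in KL divergence, times powers of the dimension and inverse accuracy.

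There are reasons to hope for much less. If $W=0$ and $d\ge2$ is fixed, the query complexity is $\Theta(\log\kappa)$~\cite{CdL}. Adding a strongly convex $W$ only improves the conditioning of the density~\eqref{eq:stat}. Moreover, accelerated methods have recently been developed for displacement convex objectives~\cite{Mon,TLG,NNP}. We therefore ask: \textbf{(1)} Is a polynomial dependence on $\kappa$ a defect of particle methods, or is it unavoidable? \textbf{(2)} If it is unavoidable, what is the exponent?

We show that it is unavoidable already in the plane, and we find the exponent when the interaction is well-conditioned. Our starting point is an observation recorded in a footnote to~\cite[\S3.2.1]{KZC}: attraction strengthens the convexity of $\mathcal E$ only among measures with the same mean. The shape of $\pi$ is thus rigid, while its position is not. We show that the position can encode a hard integral.

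\subsection{Contributions and Organization}

Throughout, $\kappa^{-1}I\preceq\nabla^2V\preceq\Lambda I$ and $I\preceq\nabla^2W\preceq\Lambda I$, where $\Lambda\ge1$ is a constant. Unless stated otherwise, the goal is one sample with a fixed total variation error $\varepsilon\le1/10$.

\paragraph*{Lower bound.}
Every randomized algorithm needs $\Omega(d^{-2}\kappa^{(d-1)/(d+1)})$ queries when $d\ge2$, and $\Omega(\kappa/\log^2\kappa)$ queries when $d\ge1+\log\kappa$ (Theorem~\ref{thm:lower}). This holds for $W=|\cdot|^2/2$ and $\Lambda=1$. The instances satisfy Assumptions~1 and~4 of~\cite{KZC}, so the bound limits every improvement of the guarantees under those assumptions.

Here is the mechanism. Suppose that $V$ has curvature of order $1/\kappa$ in one direction. Convexity still permits a force $\kappa^{-1/2}g(y)$ in that direction, where $g$ is a Lipschitz function of the other $d-1$ coordinates. Because the interaction holds the mass together, this force shifts all of $\pi$ by about $\sqrt\kappa$ times a Gaussian average of $g$. One sample then detects an integral of size $\kappa^{-1/2}$. The best randomized integration error with $n$ queries is of order $n^{-1/2-1/(d-1)}$, and equating the two gives the exponent.

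\paragraph*{Upper bound.}
For fixed $d\ge2$ and $\Lambda$, we give an algorithm with $\Ot(\kappa^{(d-1)/(d+1)})$ queries (Theorem~\ref{thm:upper}). Both $V$ and $W$ are unknown, queries to both are counted, and computation between queries is free. Sampling from the particle Gibbs measure cannot attain this rate, because it needs $N\gtrsim\kappa$ (Example~\ref{ex:particles}). For quadratic $W$ we also obtain $\kappa\,\mathrm{poly}(d,\log\kappa)$ queries in every dimension.

\medskip
We set up the model in \S\ref{sec:background}, state the ingredients in \S\ref{sec:ingredients}, and give the main results in \S\ref{sec:main}. All proofs are in the appendices.

\subsection{Related Work}

\paragraph*{Mean-field sampling.}
Bou-Rabee and Schuh~\cite{BS} analyze a nonlinear Hamiltonian Monte Carlo method under weak interaction. Sharp rates in the number of particles are proved in~\cite{LL,AL,Zha}. Recent work reduces the particle bias~\cite{SMFK} and the cost of computing interactions~\cite{CKB}. These results concern particle approximations and do not bound the cost of arbitrary algorithms. The accelerated rates in~\cite{Mon,TLG,NNP} concern dynamics or iterations on the space of measures. A Wasserstein gradient of~\eqref{eq:energy} contains an integral, so those rates do not conflict with a lower bound on point evaluations.

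\paragraph*{Query lower bounds.}
The closest work is~\cite{CdL}, which proves the $\Theta(\log\kappa)$ bound above and an $\Omega(\min\{\sqrt\kappa,d\})$ bound for Gaussians. Such bounds transfer to the convex setting of~\cite{KZC} by taking $W=0$. We know of no earlier bound in that setting that is polynomial in $\kappa$ in fixed dimension, or that has an exponent above $1/2$ in any dimension. Zhou and Suzuki~\cite{ZS} prove an $\Omega(\kappa)$ bound in dimension $d\gtrsim\log^2\kappa$ under a log-Sobolev inequality. Their targets are multimodal, whereas ours are strongly log-concave.

\paragraph*{Techniques.}
Bumps with random signs are Bakhvalov's method for integration lower bounds~\cite{Bak,Nov}. That an expectation inside a convex program can encode counting is known from stochastic programming~\cite{DS}. The algorithm uses stratified sampling~\cite{Hab} with Neyman's allocation, accuracy certificates for cutting planes~\cite{NOR}, and a branching representation in the spirit of~\cite{McK}. Solving an integral equation coarsely and correcting by Monte Carlo appears in~\cite{HM}. Our contributions are the embedding of integration in Lemma~\ref{lem:encode} and the estimator in Proposition~\ref{prop:force}, whose error adapts to the curvature in every direction.

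\section{Background and Notation}\label{sec:background}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The notation $\Ot$ and $\widetilde\Theta$ hides powers of $\log\kappa$. Equation~\eqref{eq:stat} is the stationary equation of~\cite{KZC} with $\sigma^2=2$.

\begin{assumption}\label{as:main}
The potentials $V,W:\R^d\to\R$ are $C^2$, $W$ is even, $\nabla V(0)=0$, and
\[
\kappa^{-1}I\preceq\nabla^2V\preceq\Lambda I,\qquad I\preceq\nabla^2W\preceq\Lambda I,
\]
where $\kappa\ge4$ and $\Lambda\ge1$ are known.
\end{assumption}

With these parameters, the condition number of~\cite{KZC} is $2\Lambda\kappa$. The condition number of $-\log\pi$ is at most $2\Lambda$.

A \emph{query} at $x$ returns $V(x)$, $\nabla V(x)$, $W(x)$, and $\nabla W(x)$. Algorithms may be adaptive and randomized. Let $\mathsf Q(d,\kappa,\Lambda,\varepsilon)$ be the least worst-case number of queries with which one can output a point whose law is within total variation $\varepsilon$ of $\pi$, for all pairs satisfying Assumption~\ref{as:main}.

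We use three standard facts.

\paragraph*{Displacement convexity~\cite{McC,CMV}.}
Let $V,W$ have bounded Hessians, with $V$ $\alpha$-strongly convex for some $\alpha>0$ and $W$ even and convex. Then~\eqref{eq:stat} has a unique solution with finite second moment, the \emph{stationary law} of $(V,W)$, and
\begin{equation}\label{eq:growth}
\mathcal E(\mu)-\mathcal E(\pi)\ge\frac\alpha2\,\Wt^2(\mu,\pi).
\end{equation}
Since $\int\nabla\pi=0$ and $\nabla W$ is odd, we also have the force balance
\begin{equation}\label{eq:balance}
\E_\pi\nabla V=0.
\end{equation}

\paragraph*{Brascamp--Lieb inequality~\cite{BL}.}
If $\mu\propto e^{-\Psi}$ on a convex domain and $\nabla^2\Psi\succ0$, then $\Var_\mu f\le\E_\mu[\nabla f^\T(\nabla^2\Psi)^{-1}\nabla f]$.

\paragraph*{Strong log-concavity~\cite{BGL}.}
Let $\mu$ be $\alpha$-strongly log-concave and let $h$ be $L$-Lipschitz. Then $\E_\mu e^{h-\E_\mu h}\le e^{L^2/(2\alpha)}$. For $\mu'\propto e^h\mu$, the log-Sobolev, Talagrand, and Pinsker inequalities give
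\begin{equation}\label{eq:tilt}
\Wt(\mu',\mu)\le L/\alpha,\qquad \mathsf{TV}(\mu',\mu)\le L/(2\sqrt\alpha).
\end{equation}

\section{Technical Ingredients}\label{sec:ingredients}

Both bounds concern the center of mass $m_\star=\E_\pi X$. We first show that it can encode an integral, and then explain how to locate it.

\subsection{Encoding an Integral in the Center of Mass}

Write $x=(y,z)\in\R^{d-1}\times\R$, and let $\gamma=\mathcal N(0,\frac23I_{d-1})$. The following lemma is proved in \S\ref{app:lower}.

\begin{lemma}[Encoding]\label{lem:encode}
Let $\kappa\ge4$, $\delta=2/\sqrt\kappa$, and $r>0$. Let $g\in C^2(\R^{d-1})$ satisfy $g(0)=0$, $|g|\le r$, $|\nabla g|\le1$, and $\|\nabla^2g\|\le1/r$. Then
\begin{equation}\label{eq:hard}
V(y,z)=\frac{|y|^2+\delta^2z^2}4-\frac r{20}\sin\Bigl(\frac{\delta z}r\Bigr)\,g(y),\qquad W(x)=\frac{|x|^2}2
\end{equation}
satisfy Assumption~\ref{as:main} with $\Lambda=1$. If $(Y,Z)\sim\pi$, then $\Var Z\le1$ and
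\[
|\E Z-a|\le\frac{|a|+1}8,\qquad\text{where}\quad a=\frac{\sqrt\kappa}{20}\int g\,\D\gamma.
\]
\end{lemma}

\subsection{Pinning the Center of Mass}\label{sec:pin}

In the rest of this section, Assumption~\ref{as:main} holds and $R=\log\kappa$. We move a quadratic from the interaction to the confinement. For $m\in\R^d$, let $\pi_m$ be the stationary law of
\[
V_m=V+\tfrac12|\cdot-m|^2,\qquad W_\circ=W-\tfrac12|\cdot|^2.
\]
This problem is well-conditioned, and $\pi_{m_\star}=\pi$ by uniqueness. Define the mean force and the mean curvature by
\[
F(m)=\E_{\pi_m}\nabla V,\qquad H_m=\E_{\pi_m}\nabla^2V,\qquad\lambda_m=\lambda_{\min}(H_m)\ge1/\kappa.
\]
By~\eqref{eq:balance}, $F(m)=m-\E_{\pi_m}X$ and $F(m_\star)=0$. The next two results are proved in \S\ref{app:pin}.

\begin{lemma}[The Mean Force]\label{lem:field}
The following hold for all $m,m'\in\R^d$, with $v=m-m'$.
\begin{enumerate}
\item[(a)] $\Wt(\pi_m,\pi_{m'})\le|v|$, and $\log(\pi_m/\pi_{m'})$ is $\Lambda|v|$-Lipschitz.
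\item[(b)] $\ip{F(m)-F(m')}v\ge\frac1{1+\Lambda}\int_0^1v^\T H_{m'+\tau v}\,v\,\D\tau$.
\item[(c)] If $\kappa\ge\kappa_0(\Lambda)$ and $|v|\le1/R$, then $H_{m'}\succeq H_m/6$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Reduction to Force Estimation]\label{prop:reduction}
Let $\kappa\ge\kappa_0(\Lambda)$, $D=\kappa\Lambda\sqrt d$, and $T=\lceil3d\log(10\kappa^2D^2)\rceil$. Suppose that for each $|m|\le D$ one can generate, with fresh randomness, a vector $\hat F(m)$ such that
\begin{equation}\label{eq:mse}
\E\ip{\hat F(m)-F(m)}v^2\le\frac{\lambda_m}{TR^5}\,v^\T H_mv\qquad\text{for all }v\in\R^d.
\end{equation}
Then $T$ calls to $\hat F$ produce a point $\bar m$ with $|\bar m|\le D$ and $\mathbb P(|\bar m-m_\star|\le3/R)\ge1-2/R$.
\end{proposition}

\subsection{Estimating the Mean Force}\label{sec:force}

Here $d\ge2$ and $\Lambda$ are fixed, constants may depend on them, and $\kappa\ge\kappa_0(d,\Lambda)$. Set
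\[
r=\kappa^{-1/(d+1)},\qquad\text{so that}\qquad r^{-(d-1)}=\kappa r^2=\kappa^{(d-1)/(d+1)}.
\]
Averaging $\nabla V$ over $\Ot(\kappa)$ exact samples from $\pi_m$ would achieve~\eqref{eq:mse}. We save a factor $r^2$ by stratifying. The next lemma shows that only the deviation of $V$ from an affine function on a stratum matters, and not the diameter of the stratum. Strata can therefore be long in a direction of small curvature, which reduces their number from about $r^{-d}$ to about $r^{-(d-1)}$.

\begin{lemma}[Variance on a Cell]\label{lem:cell}
Let $A$ be a bounded convex set with nonempty interior. Suppose that $V$ minus some affine function takes values in $[0,G]$ on $A$, where $G>0$. If $X$ is uniform on $A$, then
\[
\Cov(\nabla V(X))\preceq e^2G\,\E\nabla^2V(X).
\]
\end{lemma}

A second difficulty is that $\pi_m$ is itself defined implicitly. We replace it by a coarse surrogate and correct the error with nearly unbiased weights. Let $b=1+\Lambda$ and $B=\{x:|x|\le R\}$. Call a pair $(U,J)$ of $C^2$ functions \emph{regular} if
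\[
I\preceq\nabla^2U\preceq bI,\qquad 0\preceq\nabla^2J\preceq bI,\qquad J\text{ is even},\qquad|\nabla U(0)|\le1.
\]
After a translation of $V_m$, the pair $(V_m,W_\circ)$ is regular.

\begin{lemma}[Self-Consistent Weights]\label{lem:weights}
Let $\nu$ be the stationary law of an unknown regular pair. With $\Ot(r^{-d/2})$ queries to the pair, one can find a regular pair whose stationary law $\hat\nu$ satisfies $\sup_B|\log(\nu/\hat\nu)|=\Ot(\sqrt r)$. Given any $x\in B$, a further $\OO(1)$ queries produce a random weight $w(x)$ such that, uniformly in $x$,
\[
|w(x)-1|=\Ot(r)\quad\text{surely},\qquad\Bigl|\E w(x)-\frac{\nu(x)}{\hat\nu(x)}\Bigr|\le\kappa^{-3}.
\]
\end{lemma}

\begin{proposition}[Force Estimator]\label{prop:force}
For each $|m|\le D$, an estimator satisfying~\eqref{eq:mse} can be generated with $\Ot(\kappa^{(d-1)/(d+1)})$ queries.
\end{proposition}

Lemma~\ref{lem:weights} is proved in \S\ref{app:weights}, and the other two results in \S\ref{app:force}.

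\section{Query Complexity of the Mean-Field Target}\label{sec:main}

Table~\ref{tab:rates} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{l|l|c|l}
\hline
\textbf{Interaction} & \textbf{Dimension} & \textbf{Queries} & \textbf{Source}\\ \hline
$W=0$ & fixed $d\ge2$ & $\Theta(\log\kappa)$ & \cite{CdL}\\
$I\preceq\nabla^2W\preceq\Lambda I$ & fixed $d\ge2$ & $\widetilde\Theta(\kappa^{(d-1)/(d+1)})$ & Theorems~\ref{thm:lower} and~\ref{thm:upper}(i)\\
$W=|\cdot|^2/2$ & $d=1+\lceil\log\kappa\rceil$ & $\widetilde\Theta(\kappa)$ & Theorems~\ref{thm:lower} and~\ref{thm:upper}(ii)\\ \hline
\end{tabular}
\caption{Query complexity at small constant total variation error, when $\kappa^{-1}I\preceq\nabla^2V\preceq\Lambda I$ and $\Lambda$ is fixed.}\label{tab:rates}
\end{table}

\subsection{Lower Bounds}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $\kappa\ge4$ and $1\le k\le d-1$. Consider a randomized algorithm, with output law $\hat\mu$, for the instances of Assumption~\ref{as:main} with $\Lambda=1$ and $W=|\cdot|^2/2$.
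\begin{enumerate}
\item[(i)] If $\mathsf{TV}(\hat\mu,\pi)\le1/10$ on every instance, then on some instance its expected number of queries is at least
\[
c\,k^{-2}\,\kappa^{k/(k+2)}-1.
\]
\item[(ii)] If $\kappa^{-1/2}\,\Wt(\hat\mu,\pi)\le\varepsilon$ on every instance, then the same bound holds with $\min\{\kappa,\varepsilon^{-2}\}$ in place of $\kappa$.
\end{enumerate}
The hard potentials are $C^\infty$, and both statements remain true if a query returns derivatives of all orders.
\end{theorem}

Taking $k=d-1$ gives the exponent $(d-1)/(d+1)$, which exceeds $1/2$ for $d\ge4$. If $d\ge1+\log\kappa$, then $k=\lfloor\log\kappa\rfloor$ gives $\Omega(\kappa/\log^2\kappa)$. The metric in (ii) is the normalized Wasserstein distance of~\cite{KZC}, up to a factor $\sqrt2$.

The same construction gives a computational obstruction, with potentials that can be evaluated efficiently.

\begin{corollary}[Computational Hardness]\label{cor:pp}
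Suppose that a randomized Turing machine, given $\kappa$ in binary and finite-precision access to $V$ and $\nabla V$, runs in time $\mathrm{poly}(\log\kappa)$ and achieves $\Wt(\hat\mu,\pi)\le1$ on all instances of Assumption~\ref{as:main} with $d=2$ and $\Lambda=1$. Then $\mathsf{PP}\subseteq\mathsf{BPP}$.
\end{corollary}

\subsection{Upper Bounds}

\begin{algorithm}[h]
\caption{Sampling by Locating the Center of Mass}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $\Omega_1=\{x:|x|\le D\}$.
\FOR{$i=1,\dots,T$}
\STATE Let $m_i$ be the centroid of $\Omega_i$, and generate $\hat F_i=\hat F(m_i)$.
\STATE Let $\Omega_{i+1}=\{x\in\Omega_i:\ip{\hat F_i}{m_i-x}\ge0\}$.
\ENDFOR
\STATE Choose a probability vector $\xi$ minimizing $\max_{x\in\Omega_1}\sum_i\xi_i\ip{\hat F_i}{m_i-x}$, and let $\bar m=\sum_i\xi_im_i$.
\STATE Output an approximate sample from $\pi_{\bar m}$.
\end{algorithmic}
\end{algorithm}

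\begin{theorem}[Upper Bound]\label{thm:upper}
Fix $\Lambda\ge1$ and $\varepsilon\in(0,1/10]$, and let Assumption~\ref{as:main} hold.
\begin{enumerate}
\item[(i)] For each fixed $d\ge2$, total variation error $\varepsilon$ can be achieved with $\Ot(\kappa^{(d-1)/(d+1)})$ queries. Consequently,
\[
\mathsf Q(d,\kappa,\Lambda,\varepsilon)=\widetilde\Theta\bigl(\kappa^{(d-1)/(d+1)}\bigr).
\]
\item[(ii)] If $W=|\cdot|^2/2$, then in every dimension total variation error $\varepsilon$ can be achieved with $\kappa\,\mathrm{poly}(d,\log\kappa)$ queries.
\end{enumerate}
\end{theorem}

Both parts use Algorithm~\ref{alg:main}; see \S\ref{app:sampling}.

\begin{example}[Comparison with Particles]\label{ex:particles}
Take $V=|\cdot|^2/(2\kappa)$ and $W=|\cdot|^2/2$. Under the $N$-particle Gibbs measure, the empirical mean has law $\mathcal N(0,\frac\kappa NI)$ and is independent of the deviations from it. The one-particle marginal is thus a centered Gaussian with covariance at least $\frac\kappa NI$, whereas $\pi$ has covariance at most $I$. Total variation error $1/10$ therefore requires $N\gtrsim\kappa$. If $N$ is chosen to work for the whole class, a single gradient of the particle energy already takes $\Omega(\kappa)$ evaluations of $\nabla V$. In fixed dimension, this exceeds the whole cost in Theorem~\ref{thm:upper}(i) by a factor $\kappa^{2/(d+1)}$, up to logarithms.
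\end{example}

\paragraph*{Limitations.}
Theorem~\ref{thm:upper} counts queries only, and the hidden factors in part (i) grow quickly with $d$. The upper bounds use the strong convexity of $W$. If $W$ is merely convex, Theorem~\ref{thm:lower} still bounds the worst-case cost, but we do not prove that it is sharp. We also do not match Theorem~\ref{thm:lower}(ii).

\section{Conclusion}

A convex interaction can raise the query complexity of sampling in fixed dimension from logarithmic to polynomial in $\kappa$, even though it makes the target well-conditioned. For well-conditioned interactions and constant accuracy, the exponent is $(d-1)/(d+1)$, and the cost comes from locating the center of mass. It remains open whether this is also the exponent for all convex interactions, and how the complexity depends jointly on $\kappa$, $d$, and $\varepsilon$.

\begin{thebibliography}{DCWY19}
\small
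\bibitem[AL26]{AL} M.~Arnese and D.~Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988, 2026.
\bibitem[Bak59]{Bak} N.~S.~Bakhvalov. On the approximate calculation of multiple integrals, 1959. English translation in \emph{J. Complexity} 31, 2015.
\bibitem[BGL14]{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[BL76]{BL} H.~J.~Brascamp and E.~H.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.
\bibitem[BS23]{BS} N.~Bou-Rabee and K.~Schuh. Nonlinear Hamiltonian Monte Carlo \& its particle approximation. arXiv:2308.11491, 2023.
\bibitem[CdL+23]{CdL} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
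\bibitem[CFM04]{CFM} D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214, 2004.
\bibitem[CKB+26]{CKB} Z.~Chen, H.~Kanagawa, F.-X.~Briol, C.~J.~Oates, and L.~Mackey. Thinned mean field Langevin dynamics. arXiv:2605.28589, 2026.
\bibitem[CMV03]{CMV} J.~A.~Carrillo, R.~J.~McCann, and C.~Villani. Kinetic equilibration rates for granular media and related equations: entropy dissipation and mass transportation estimates. \emph{Rev. Mat. Iberoam.} 19, 2003.
\bibitem[DCWY19]{DCWY} R.~Dwivedi, Y.~Chen, M.~J.~Wainwright, and B.~Yu. Log-concave sampling: Metropolis--Hastings algorithms are fast. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem[DS06]{DS} M.~Dyer and L.~Stougie. Computational complexity of stochastic programming problems. \emph{Math. Program.} 106, 2006.
\bibitem[Gr\"u60]{Gru} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10, 1960.
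\bibitem[Hab66]{Hab} S.~Haber. A modified Monte-Carlo quadrature. \emph{Math. Comp.} 20, 1966.
\bibitem[HM93]{HM} S.~Heinrich and P.~Math\'e. The Monte Carlo complexity of Fredholm integral equations. \emph{Math. Comp.} 60, 1993.
\bibitem[KZC+24]{KZC} Y.~Kook, M.~S.~Zhang, S.~Chewi, M.~A.~Erdogdu, and M.~B.~Li. Sampling from the mean-field stationary distribution. arXiv:2402.07355, 2024.
\bibitem[LL23]{LL} D.~Lacker and L.~Le Flem. Sharp uniform-in-time propagation of chaos. \emph{Probab. Theory Related Fields} 187, 2023.
\bibitem[McC97]{McC} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.
\bibitem[McK75]{McK} H.~P.~McKean. Application of Brownian motion to the equation of Kolmogorov--Petrovskii--Piskunov. \emph{Comm. Pure Appl. Math.} 28, 1975.
\bibitem[Mon26]{Mon} P.~Monmarch\'e. Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186, 2026.
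\bibitem[NNP+26]{NNP} J.~Nyl\"of, S.~Nietert, J.~Pallage, G.~Ferrari-Trecate, D.~Kuhn, and J.~Lygeros. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468, 2026.
\bibitem[NOR10]{NOR} A.~Nemirovski, S.~Onn, and U.~G.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.} 35, 2010.
\bibitem[Nov88]{Nov} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.
\bibitem[SMFK26]{SMFK} L.~Sharrock, Y.~McLatchie, D.~T.~Frazier, and J.~Knoblauch. Finite-particle bias correction for entropy-regularised mean-field optimisation. arXiv:2612.13331, 2026.
\bibitem[TLG26]{TLG} J.~Tang, Q.~Li, and W.~Gangbo. Nesterov acceleration in optimizing over probability measures. arXiv:2607.23008, 2026.
\bibitem[Zha26]{Zha} M.~S.~Zhang. Sharp propagation of chaos in R\'enyi divergence. arXiv:2601.10076, 2026.
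\bibitem[ZS26]{ZS} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
\end{thebibliography}

\appendix

\section{Proofs of the Lower Bounds}\label{app:lower}

All constants in this section are universal.

\subsection{The Center of Mass}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
In the variables $(y,\zeta)$ with $\zeta=\delta z$, the Hessian of $r\sin(\zeta/r)g(y)$ has blocks
\[
r\sin(\zeta/r)\,\nabla^2g,\qquad\cos(\zeta/r)\,\nabla g,\qquad-r^{-1}\sin(\zeta/r)\,g.
\]
Each has norm at most $1$, so this Hessian has norm at most $2$. Hence
\[
\tfrac25\operatorname{diag}(I,\delta^2)\preceq\nabla^2V\preceq\tfrac35\operatorname{diag}(I,\delta^2).
\]
Since $\delta^2=4/\kappa\le1$ and $g(0)=0$, Assumption~\ref{as:main} holds with $\Lambda=1$.

Write $m_\star=(m_y,m_z)$. The measure $\pi\propto\exp(-V-|\cdot-m_\star|^2/2)$ is $1$-strongly log-concave. So $\Var Z\le1$ and $S\coloneqq\E|Z|\le|m_z|+1$. The force balance~\eqref{eq:balance} reads
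\begin{equation}\label{eq:two}
m_y=\frac r{10}\,\E\bigl[\sin(\delta Z/r)\,\nabla g(Y)\bigr],\qquad10\delta m_z=\E\bigl[\cos(\delta Z/r)\,g(Y)\bigr].
\end{equation}
The first identity gives $|m_y|\le\delta S/10$.

Given $Z=z$, the law of $Y$ is proportional to
\[
\exp\Bigl(\ip{m_y}y+\frac r{20}\sin(\delta z/r)\,g(y)\Bigr)\,\gamma(\D y).
\]
The exponent is $(|m_y|+\delta|z|/20)$-Lipschitz in $y$. As $g$ is $1$-Lipschitz, \eqref{eq:tilt} yields
\[
\Bigl|\E g(Y)-\int g\,\D\gamma\Bigr|\le\frac23\Bigl(|m_y|+\frac{\delta S}{20}\Bigr)\le\frac{\delta S}{10}.
\]
Also, $|(1-\cos(\delta Z/r))\,g(Y)|\le\delta|Z|$. Since $\int g\,\D\gamma=10\delta a$, the second identity in~\eqref{eq:two} gives
\[
|m_z-a|\le0.11\,S\le0.11\,(|m_z-a|+|a|+1).
\]
The claim follows because $0.11/0.89<1/8$.
\end{proof}

We record how this is used. Let $L\ge1$ and $|a|\ge7L$. Then $\E Z$ has the sign of $a$ and $|\E Z|\ge6L$. Let $\hat Z$ be the last coordinate of a sample from $\hat\mu$, and interpret $\operatorname{sign}0$ as $1$. Then
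\begin{equation}\label{eq:sign}
\mathsf{TV}(\hat\mu,\pi)\le\tfrac1{10}\ \text{ or }\ \Wt(\hat\mu,\pi)\le L\quad\Longrightarrow\quad\mathbb P(\operatorname{sign}\hat Z\ne\operatorname{sign}a)\le\tfrac16.
\end{equation}
In the first case, Chebyshev's inequality bounds the probability by $\frac1{36}+\frac1{10}$. In the second, $\E(\hat Z-\E Z)^2\le(L+1)^2\le4L^2$, so the probability is at most $\frac19$.

\subsection{Hard Instances}

Let $n\ge2$ be a power of two. Write $n=q_1\cdots q_k$ with powers of two $1\le q_j\le2n^{1/k}$. Let $\Phi$ be the distribution function of $\mathcal N(0,2/3)$. The values of $(\lfloor q_j\Phi(y_j)\rfloor)_{j\le k}$ partition $\R^{d-1}$ into cells $A_1,\dots,A_n$, each of $\gamma$-measure $1/n$.

Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define
\[
\psi_j(y_j)=\chi\bigl(4k\operatorname{dist}(q_j\Phi(y_j),\Z)\bigr),\qquad\varphi(y)=\chi\Bigl(\sum_{j=1}^k\psi_j(y_j)^2\Bigr).
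\]
These functions are smooth, and $\varphi$ has three properties.

First, $\varphi$ vanishes near the boundary of every cell, since some $\psi_j$ equals $1$ there. In particular $\varphi(0)=0$, because $\Phi(0)=1/2$ and some $q_j$ is even.

Second, $\int_{A_i}\varphi\,\D\gamma=p/n$ for some $p\ge1/2$ that does not depend on $i$. Indeed, conditionally on the cell, the fractional parts of the $q_j\Phi(y_j)$ are independent and uniform. Each $\psi_j$ is nonzero with probability at most $1/(2k)$, so $\varphi=1$ with probability at least $1/2$.

Third, $|\psi_j'|\lesssim kq_j$ and $|\psi_j''|\lesssim(kq_j)^2$. The function $w\mapsto\chi(|w|^2)$ has gradient and Hessian bounded in norm independently of $k$. Since each $\psi_j$ depends on one coordinate, the chain rule gives
\[
|\nabla\varphi|\le r^{-1},\qquad\|\nabla^2\varphi\|\le r^{-2},\qquad\text{where }r=\frac{c_1}{k\,n^{1/k}}
\]
and $c_1>0$ is a small constant.

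For $s\in\{-1,0,1\}^n$, define $g_s=rs_i\varphi$ on $A_i$. Then $g_s$ satisfies the hypotheses of Lemma~\ref{lem:encode}, with
\begin{equation}\label{eq:a}
a=\frac{p\,r\sqrt\kappa}{20\,n}\sum_{i=1}^ns_i.
\end{equation}
Near any given point, the potential~\eqref{eq:hard} depends on at most one $s_i$. So a query of any order can be answered by reading one entry of $s$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=1$ in (i) and $L=\max\{1,\varepsilon\sqrt\kappa\}$ in (ii), and put $\bar\kappa=\kappa/L^2$. If $|\sum_is_i|\ge\sqrt n/10$, then~\eqref{eq:a} gives $|a|\ge r\sqrt\kappa/(400\sqrt n)$. This is at least $7L$ provided that
\[
n\le n_\star\coloneqq(c_2\bar\kappa/k^2)^{k/(k+2)}
\]
for a small constant $c_2\le1$. Note that $n_\star\ge c_2k^{-2}\bar\kappa^{k/(k+2)}$. We may assume that $n_\star$ exceeds a large constant, since otherwise the claim is trivial for small $c$. Choose a power of two $n\in(n_\star/2,n_\star]$.

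Suppose that the algorithm makes at most $n/1200$ queries in expectation on every instance. Stop it if it tries to make more than $q=\lfloor n/100\rfloor$ queries, which happens with probability at most $1/12$. By~\eqref{eq:sign}, we obtain a procedure that reads at most $q$ entries of $s$ and returns $\sigma\in\{\pm1\}$. Whenever $|\sum_is_i|\ge\sqrt n/10$, it returns the sign of the sum with probability at least $3/4$. In particular, for $s$ uniform on $\{\pm1\}^n$,
\begin{equation}\label{eq:quarter}
\mathbb P\Bigl(\sigma\sum_is_i\le-\sqrt n/10\Bigr)\le\frac14.
\end{equation}

We may assume that exactly $q$ distinct entries are read. Let $S_1$ be their sum and $S_2$ the sum of the others. Each newly read entry is a fair sign given the past, so $\E S_1^2=q$. Given the transcript and the internal randomness, $S_2$ is a sum of $n-q$ independent fair signs. The probability in~\eqref{eq:quarter} is therefore at least
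\[
\mathbb P(|S_1|\le0.3\sqrt n)\;\mathbb P(S_2\ge0.4\sqrt n)\ge\frac89\cdot0.34>\frac14
\]
for large $n$, by Chebyshev's inequality and the central limit theorem. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pp}]
Deciding whether more than half of all assignments satisfy a Boolean formula is $\mathsf{PP}$-complete. Given a formula in $j\ge1$ variables, take $k=1$ and $n=2^{j+1}$. For $i\le n/2$, let $s_i=1$ if the $i$th assignment is satisfying and $s_i=-1$ otherwise. Let $s_n=-1$, and set the remaining entries to zero. Then $\sum_is_i$ is odd, and it is positive exactly when the answer is yes.

By~\eqref{eq:a}, $|a|\ge c_1\sqrt\kappa/(40n^2)\ge7$ for some $\kappa=\OO(n^4)$. Choose $c_1$ rational, and $\chi$ so that $\chi$ and $\chi'$ are computable in polynomial time. Then $V$ and $\nabla V$ can be evaluated in time polynomial in the formula size, the query length, and the number of bits requested. Cell boundaries cause no difficulty because $\varphi$ vanishes near them. By~\eqref{eq:sign}, one run of the sampler gives the answer with probability at least $5/6$.
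\end{proof}

\section{Locating the Center of Mass}\label{app:pin}

No constant in this section depends on $d$.

\begin{proof}[Proof of Lemma~\ref{lem:field}]
(a) Apply~\eqref{eq:growth} with $\alpha=1$ to the energy of $(V_m,W_\circ)$ at $\pi_{m'}$, and to the energy of $(V_{m'},W_\circ)$ at $\pi_m$. Adding the two inequalities gives
\[
\Wt^2(\pi_m,\pi_{m'})\le\ip v{\E_{\pi_m}X-\E_{\pi_{m'}}X}\le|v|\,\Wt(\pi_m,\pi_{m'}).
\]
Moreover, $\nabla\log(\pi_m/\pi_{m'})=v-\nabla W_\circ*(\pi_m-\pi_{m'})$. This has norm at most $\Lambda|v|$, since $\nabla W_\circ$ is $(\Lambda-1)$-Lipschitz.

(b) Consider the particle measure
\[
\mu_m^{1:N}\propto\exp\Bigl(-\sum_iV_m(x^i)-\frac1{2(N-1)}\sum_{i\ne j}W_\circ(x^i-x^j)\Bigr),
\]
and let $F_N(m)=m-\E_{\mu_m^{1:N}}x^1$. Differentiating in $m$ and using exchangeability, we get
\[
\nabla F_N(m)=I-\frac1N\Cov\Bigl(\sum_ix^i\Bigr).
\]
Since $W_\circ$ is convex, the Hessian of $-\log\mu_m^{1:N}$ dominates the block diagonal matrix with blocks $I+\nabla^2V(x^i)$. The Brascamp--Lieb inequality therefore gives
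\[
\nabla F_N(m)\succeq I-\E\,(I+\nabla^2V(x^1))^{-1}\succeq\frac1{1+\Lambda}\,\E\nabla^2V(x^1).
\]
Integrate this along the segment from $m'$ to $m$, and let $N\to\infty$. For smooth convex potentials with strongly convex confinement, the one-particle marginal converges in $\Wt$ to the stationary law~\cite[Theorem~4]{KZC}. Thus $F_N\to F$ pointwise. Since $\nabla^2V$ is bounded and continuous, dominated convergence proves (b).

(c) Let $h=\log(\pi_{m'}/\pi_m)$, which is $\Lambda/R$-Lipschitz by (a). As $\pi_m$ is $1$-strongly log-concave and $\E_{\pi_m}e^h=1$, we have $\E_{\pi_m}h\ge-\Lambda^2/(2R^2)\ge-1/2$ for large $\kappa$. Gaussian concentration then gives
\[
\pi_m(h<-1)\le\exp\Bigl(-\frac{R^2}{8\Lambda^2}\Bigr)\le\frac1{2\Lambda\kappa}.
\]
Hence $H_{m'}=\E_{\pi_m}[e^h\nabla^2V]\succeq e^{-1}(H_m-\frac1{2\kappa}I)\succeq H_m/6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
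Run Algorithm~\ref{alg:main} up to the definition of $\bar m$. By~\eqref{eq:balance} and $\Cov_\pi(X)\preceq I$,
\[
\kappa^{-1}|m_\star|\le|\nabla V(m_\star)|\le\Lambda\,\E_\pi|X-m_\star|\le\Lambda\sqrt d.
\]
So $m_\star\in\Omega_1$. By Lemma~\ref{lem:field}(a), $|F(m)|\le2|m-m_\star|\le4D$ on $\Omega_1$.

Put $t=1/R$ and $v_i=m_i-m_\star$. The vector $v_i$ is determined before $\hat F_i$ is generated. By~\eqref{eq:mse}, Markov's inequality, and a union bound, with probability at least $1-2/R$ we have for all $i\le T$
\begin{equation}\label{eq:good}
|\hat F_i|\le5D,\qquad|\ip{\hat F_i-F(m_i)}{v_i}|\le t^2\sqrt{\lambda_{m_i}\,v_i^\T H_{m_i}v_i}.
\end{equation}
For the first bound we used $\E|\hat F_i-F(m_i)|^2\le d\Lambda^2/(TR^5)\le D^2/(TR)$. We work on this event.

\emph{Step 1: the certificate is small.} Suppose that some $x\in\Omega_1$ satisfies $\ip{\hat F_i}{m_i-x}>\kappa^{-2}$ for all $i$. Then every $\hat F_i$ is nonzero, and $\Omega_{T+1}$ contains $x+\theta(\Omega_1-x)$ with $\theta=1/(10\kappa^2D^2)$. A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume~\cite{Gru}. Hence $\theta^d\le(1-1/e)^T$, contrary to the choice of $T$. By the minimax theorem, the chosen weights therefore satisfy
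\begin{equation}\label{eq:cert}
\sum_i\xi_i\ip{\hat F_i}{v_i}\le\kappa^{-2}.
\end{equation}

\emph{Step 2: each term controls a distance.} Let $c_0=1/(6(1+\Lambda))$ and $\lambda_\star=\lambda_{m_\star}$, and take $\kappa$ large enough that $t\le c_0/2$. We claim that
\begin{equation}\label{eq:cut}
\ip{\hat F_i}{v_i}\ge\frac{c_0}2\,t\lambda_\star\,(|v_i|-2t).
\end{equation}
Write $v_i=su$ with $s\ge0$ and $|u|=1$, and let $A=u^\T H_{m_i}u\ge\lambda_{m_i}$. Apply Lemma~\ref{lem:field}(b) between $m_\star$ and $m_i$, and keep only the piece of length $\min\{s,t\}$ at one end of the segment. By part (c),
\[
\ip{F(m_i)}{v_i}\ge c_0\,s\min\{s,t\}\max\{A,\lambda_\star\}.
\]
If $s\ge t$, the error in~\eqref{eq:good} is at most $t^2sA$, which is at most half of this bound. So~\eqref{eq:cut} holds. If $s<t$, then $\lambda_{m_i}\le6\lambda_\star$ by part (c), and
\[
\ip{\hat F_i}{v_i}\ge c_0s^2A-t^2s\sqrt{\lambda_{m_i}A}\ge-\frac{t^4\lambda_{m_i}}{4c_0}\ge-\frac{c_0}2\,t^2\lambda_\star.
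\]
This again gives~\eqref{eq:cut}.

Combining~\eqref{eq:cert}, \eqref{eq:cut}, and $\lambda_\star\ge1/\kappa$, we obtain for large $\kappa$
\[
|\bar m-m_\star|\le\sum_i\xi_i|v_i|\le2t+\frac{2R}{c_0\kappa}\le3t.\qedhere
\]
\end{proof}

\section{Self-Consistent Weights}\label{app:weights}

In this section and the next, constants depend on $d$ and $\Lambda$, and $\kappa$ is sufficiently large. A quantity is \emph{negligible} if it is $\OO(\kappa^{-j})$ for every fixed $j$.

Let $\nu$ be the stationary law of a regular pair $(U,J)$. The Hessian of $-\log\nu$ lies between $I$ and $2bI$. Since $\E_\nu\nabla U=0$ and $\E_\nu\nabla\log\nu=0$, both gradients are $\OO(1)$ at the mean of $\nu$. By strong convexity, the mean and the mode of $\nu$ are within $\OO(1)$ of the origin. Hence
\begin{equation}\label{eq:tails}
\nu(x)\le Ce^{-c|x|^2},\qquad|\nabla\log\nu(x)|\le C(1+|x|).
\end{equation}
In particular, the $\nu$-integral of any fixed polynomial over $\{|x|\ge R/4\}$ is negligible.

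We first show that the linearized self-consistency equation is stable.

\begin{lemma}\label{lem:gap}
For every $f\in L^2(\nu)$ with mean zero,
\[
\iint J(x-y)f(x)f(y)\,\nu(\D x)\,\nu(\D y)\ge-\frac b{b+1}\int f^2\,\D\nu.
\]
\end{lemma}

\begin{proof}
Let $\Psi=-\log\nu$ and $\mathcal L=\Delta-\nabla\Psi\cdot\nabla$. The functions $\mathcal L\phi$ with $\phi\in C_c^\infty$ are dense among mean-zero functions in $L^2(\nu)$; see~\cite{CFM}. Both sides are continuous on $L^2(\nu)$, so we may take $f=\mathcal L\phi$.

Let $X,Y\sim\nu$ be independent. Integrating by parts in both variables, the left side equals
\[
-\E\bigl[\nabla\phi(X)^\T\nabla^2J(X-Y)\nabla\phi(Y)\bigr]\ge-\E_\nu\bigl[\nabla\phi^\T(\nabla^2J*\nu)\nabla\phi\bigr].
\]
The inequality is Cauchy--Schwarz, as $\nabla^2J$ is even and positive semidefinite. Since $\nabla^2J*\nu\preceq bI$,
\[
\nabla^2J*\nu\preceq\frac b{b+1}(I+\nabla^2J*\nu)\preceq\frac b{b+1}\nabla^2\Psi.
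\]
The integrated Bochner identity $\E_\nu(\mathcal L\phi)^2=\E_\nu\|\nabla^2\phi\|_{\rm HS}^2+\E_\nu[\nabla\phi^\T\nabla^2\Psi\,\nabla\phi]$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
\emph{Step 1: the surrogate.} Query $(U,J)$ on $\sqrt r\,\Z^d\cap2B$, which has $\Ot(r^{-d/2})$ points. Fix in advance a sequence of regular pairs that is dense among regular pairs in the $C^1_{\rm loc}$ topology. Let $(\hat U,\hat J)$ be the first one whose values and gradients agree with all the answers to within $r$, and let $\hat\nu$ be its stationary law.

Put $\bar U=U-\hat U$ and $\bar J=J-\hat J$. By Taylor's theorem, these residuals are $\OO(r)$ on $2B$ and $\OO(1+|x|^2)$ everywhere. By~\eqref{eq:tails}, the energies of the two pairs differ by $\OO(r)$ at both $\nu$ and $\hat\nu$. So~\eqref{eq:growth} gives $\Wt^2(\nu,\hat\nu)=\OO(r)$. The function $h=\log(\nu/\hat\nu)$ satisfies
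\begin{equation}\label{eq:h}
h=-\bar U-\bar J*\nu-\hat J*(\nu-\hat\nu)+\text{const}.
\end{equation}
On $B$, the first two terms are $\OO(r)$ and the third is $\OO(\sqrt r)$-Lipschitz. So the oscillation of $h$ on $B$ is $\OO(R\sqrt r)$. Both measures give negligible mass to $B^c$, and therefore $\sup_B|h|=\OO(R\sqrt r)$.

\emph{Step 2: a fixed-point equation.} Let $\rho$ be $\hat\nu$ conditioned on $B$. For functions on $B$, define
\[
Pf=\int f\,\D\rho,\qquad\Pi=I-P,\qquad Kf=\Pi\bigl[\hat J*((\Pi f)\rho)\bigr].
\]
The operator $K$ is self-adjoint on $L^2(\rho)$, kills constants, and has a continuous kernel of size $\OO(R^2)$ with respect to $\rho$. Apply Lemma~\ref{lem:gap} for $(\hat U,\hat J)$ to functions supported in $B$. It gives
\[
K\succeq-\frac b{(b+1)\,\hat\nu(B)}\,I.
\]
So $S=(I+K)^{-1}$ has norm $\OO(1)$ on $L^2(\rho)$. From the identity $I-S=K-KSK$, the operator
\[
M\coloneqq I-S+P
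\]
has a kernel $M(x,y)$ with respect to $\rho$ of size $\OO(R^4)$. This kernel is known to the algorithm. Note that $S\Pi=I-M$ and $S(K+P)=M$.

Let $q(s)=e^s-1-s$, and write $\approx$ for equality up to a negligible error, uniformly on $B$. On $B$ we have $\nu=\hat\nu(B)e^h\rho$. Hence $Pe^h\approx1$, that is, $Ph\approx-Pq(h)$. Discarding the tails in~\eqref{eq:h} and applying $\Pi$ gives
\[
\Pi h\approx-\Pi\bigl[\bar U+\bar J*(e^h\rho)\bigr]-Kh-Kq(h).
\]
Add these two relations, move $Kh$ to the left, and apply $S$, whose norm on continuous functions is $\OO(R^4)$. This yields
\begin{equation}\label{eq:fixed}
h\approx\mathcal T(h),\qquad\mathcal T(f)\coloneqq-(I-M)\bigl[\bar U+\bar J*(e^f\rho)\bigr]-Mq(f).
\end{equation}

\emph{Step 3: a bounded number of iterations.} Let $p=16(d+1)$. Let $e_p$ and $q_p$ be the degree-$p$ Taylor polynomials of $\exp$ and $q$ at zero. Define $\mathcal T_p$ by substituting them into $\mathcal T$. The set $\{f:\sup_B|f|\le r^{1/3}\}$ contains $h$. On this set, in the supremum norm:
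\begin{itemize}
\item $\mathcal T_p$ has Lipschitz constant $\OO(R^4r^{1/3})\le r^{1/4}$;
\item $\mathcal T_p-\mathcal T$ has size $\OO(R^4r^{(p+1)/3})$;
\item $\mathcal T_p(0)$ has size $\OO(R^4r)$.
\end{itemize}
Thus the iterates $h_0=0$, $h_{i+1}=\mathcal T_p(h_i)$ stay in the set. By~\eqref{eq:fixed}, $\sup_B|h_p-h|=\OO(r^{p/4})=\OO(\kappa^{-4})$. In particular,
\begin{equation}\label{eq:bias}
\sup_B|e_p(h_p)-e^h|\le\kappa^{-3}.
\end{equation}

\emph{Step 4: unbiased evaluation.} We define estimators $\hat h_i(x)$ with mean $h_i(x)$, starting from $\hat h_0=0$. Given independent copies $\hat h_i^{(1)}(x),\dots,\hat h_i^{(p)}(x)$, set
\[
\hat e_i(x)=\sum_{j=0}^p\frac1{j!}\prod_{l=1}^j\hat h_i^{(l)}(x).
\]
Define $\hat q_i(x)$ by the same sum over $j\ge2$. These have means $e_p(h_i(x))$ and $q_p(h_i(x))$. Draw $Y,Y'\sim\rho$ independently and, using fresh copies, let
\[
\hat h_{i+1}(x)=-\bar U(x)-\bar J(x-Y)\,\hat e_i(Y)+M(x,Y)\bigl[\bar U(Y)+\bar J(Y-Y')\,\hat e_i(Y')-\hat q_i(Y)\bigr].
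\]
Its mean is $\mathcal T_p(h_i)(x)=h_{i+1}(x)$. It uses four queries and at most $3p$ calls at level $i$. Since the depth $p$ is constant, $w(x)\coloneqq\hat e_p(x)$ costs $\OO(1)$ queries.

If $|\hat h_i|\le\eta\le1$ surely, then $|\hat h_{i+1}|\le CR^4(r+\eta^2)$ surely. By induction, $|\hat h_i|\le2CR^4r$ for all $i$. Hence $|w(x)-1|=\OO(R^4r)$, and~\eqref{eq:bias} bounds the bias.
\end{proof}

\section{The Stratified Estimator}\label{app:force}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Let $\tilde V$ be $V$ minus the affine function, and let $\eta\propto e^{-\tilde V/G}\mathbf 1_A$. The density of $\eta$ with respect to the uniform law on $A$ lies in $[e^{-1},e]$. The function $f=\ip{\nabla V}v$ has gradient $\nabla^2V\,v$. By the Brascamp--Lieb inequality,
\[
\Var f(X)\le e\Var_\eta f\le eG\,\E_\eta[v^\T\nabla^2V\,v]\le e^2G\,\E[v^\T\nabla^2V(X)\,v].\qedhere
\]
\end{proof}

We also use an elementary fact. If $f\ge0$ on $\R^d$ and $\nabla^2f\preceq\beta I$, then $|\nabla f|^2\le2\beta f$, and so
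\begin{equation}\label{eq:self}
f(x+\zeta)\le2f(x)+\beta|\zeta|^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:force}]
Gradient descent on $V_m$ finds a point where $|\nabla V_m|\le1$ in $\OO(\log\kappa)$ queries. Move the origin of the $x$ variable there, so that $(V_m,W_\circ)$ is regular. Write $\nu=\pi_m$, $H=H_m$, and $\lambda=\lambda_m$.

Apply Lemma~\ref{lem:weights}. This is within budget because $d/2\le d-1$. Put $\ell=1/R$, which exceeds $r$. On $B$, the densities $\nu$ and $\hat\nu$ agree up to a constant factor. By~\eqref{eq:tails}, each varies by at most a constant factor on any subset of $B$ of diameter $\OO(\ell)$.

\emph{Step 1: candidate partitions.} For $i\le d$, let
\[
\Gamma_i=\{y\in\R^d:y_i\in\ell\Z,\ y_j\in r\Z\text{ for }j\ne i\}.
\]
Query $V$ on every $\Gamma_i\cap B$. This takes $\Ot(r^{-(d-1)})$ queries.

Call $(i,u)$ a \emph{candidate} if $u_i=1$ and $u_j\in r\Z\cap[-1,1]$ for $j\ne i$. Let $\Sigma_i=\{\zeta\in[0,r)^d:\zeta_i=0\}$. For each candidate, the convex cells
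\[
A_y=\{y+\zeta+su:\zeta\in\Sigma_i,\ 0\le s<\ell\},\qquad y\in\Gamma_i,
\]
partition $\R^d$ and have volume $r^{d-1}\ell$. We keep the cells with $|y|\le R/2$, and all sums over $y$ below are over these. They lie in $B$ and cover $\{|x|\le R/4\}$.

Consider the second difference
\[
\Delta_u(y)=V(y+\ell u)+V(y-\ell u)-2V(y)\ge0.
\]
For a kept cell, the points $y\pm\ell u$ lie within $\OO(r)$ of $\Gamma_i\cap B$, because $u_i=1$. First-order Taylor expansion therefore determines $\Delta_u(y)$ to within $\OO(r^2)$. So, for all candidates and without further queries, we can compute numbers $G_y$ with
\[
\Delta_u(y)+r^2\le G_y\le\Delta_u(y)+Cr^2.
\]

Let $\tilde V\ge0$ be $V$ minus its tangent plane at $y$. By convexity, $\tilde V(y+su)\le\tilde V(y+\ell u)\le\Delta_u(y)$ for $0\le s\le\ell$. By~\eqref{eq:self}, $0\le\tilde V\lesssim G_y$ on $A_y$. Let $\hat\nu_y$ be $\hat\nu$ conditioned on $A_y$, which is comparable to the uniform law. Lemma~\ref{lem:cell} gives
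\begin{equation}\label{eq:cellvar}
\Var_{\hat\nu_y}\ip{\nabla V}v\lesssim G_y\,\E_{\hat\nu_y}[v^\T\nabla^2V\,v]\qquad\text{for all }v.
\end{equation}

\emph{Step 2: choosing the direction.} For each candidate, let $\bar G=\sum_y\hat\nu(A_y)G_y$. We claim that
\begin{equation}\label{eq:gbar}
\bar G\lesssim r^2+u^\T Hu.
\end{equation}
The function $\Delta_u$ is nonnegative with Hessian at most $2\Lambda I$. By~\eqref{eq:self}, for each $\zeta\in\Sigma_i$,
\[
\Delta_u(y)\le Cr^2+2\Delta_u(y+\zeta)\le Cr^2+2\ell\int_{-\ell}^\ell u^\T\nabla^2V(y+\zeta+su)\,u\,\D s.
\]
Average over $\zeta$ and multiply by $\hat\nu(A_y)$. By comparability of the densities,
\[
\hat\nu(A_y)G_y\lesssim r^2\hat\nu(A_y)+\ell^2\int_{A_y\cup(A_y-\ell u)}u^\T\nabla^2V\,u\,\D\nu.
\]
Each point belongs to at most two of the domains of integration, so summing proves~\eqref{eq:gbar}.

Take an eigenvector of $H$ with eigenvalue $\lambda$. Scale it so that a coordinate of largest magnitude equals $1$, and round the others toward zero to multiples of $r$. This gives a candidate with $u^\T Hu\lesssim\lambda+r^2$. The algorithm selects a candidate that minimizes $\bar G$, and therefore
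\begin{equation}\label{eq:best}
\bar G\lesssim\lambda+r^2.
\end{equation}

\emph{Step 3: the estimator.} For a budget $n$ to be chosen, set
\[
n_y=\bigl\lceil n\,\hat\nu(A_y)\,(1+G_y/\bar G)\bigr\rceil.
\]
Then $\sum_yn_y\le2n+\Ot(r^{-(d-1)})$. Draw $X_0$ from $\rho=\hat\nu(\cdot\mid B)$ and $X_{y,1},\dots,X_{y,n_y}$ from $\hat\nu_y$, all independently. With independent runs of the weight $w$, define
\[
\hat F=\nabla V(X_0)+\sum_y\frac{\hat\nu(A_y)}{n_y}\sum_{j=1}^{n_y}w(X_{y,j})\,\bigl(\nabla V(X_{y,j})-\nabla V(X_0)\bigr).
\]
On $B$ we have $|\nabla V-\nabla V(X_0)|\le2\Lambda R$. By Lemma~\ref{lem:weights} and~\eqref{eq:tails},
\begin{equation}\label{eq:fbias}
\bigl|\E[\hat F\mid X_0]-F(m)\bigr|=\OO(R\kappa^{-3}).
\end{equation}

Fix $v$, condition on $X_0$, and let $f=\ip{\nabla V-\nabla V(X_0)}v$. Write $wf=f+(w-1)f$. By~\eqref{eq:cellvar}, one summand $w(X_{y,j})f(X_{y,j})$ has variance at most
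\[
CG_y\,\E_{\hat\nu_y}[v^\T\nabla^2V\,v]+\Ot(r^2)\,\E_{\hat\nu_y}f^2.
\]
Use $n_y\ge n\hat\nu(A_y)G_y/\bar G$ for the first term and $n_y\ge n\hat\nu(A_y)$ for the second. This gives
\[
\Var\bigl(\ip{\hat F}v\bigm|X_0\bigr)\le\frac{C\bar G\,v^\T Hv+\Ot(r^2)\,\E_\rho f^2}n.
\]
The average of $\E_\rho f^2$ over $X_0$ is $2\Var_\rho\ip{\nabla V}v$. Since $\rho\lesssim\nu$, this is at most a constant times
\begin{equation}\label{eq:poincare}
\Var_\nu\ip{\nabla V}v\le\E_\nu|\nabla^2V\,v|^2\le\Lambda\,v^\T Hv,
\end{equation}
where we used the Brascamp--Lieb inequality for $\nu$. Together with~\eqref{eq:best} and~\eqref{eq:fbias}, we obtain
\[
\E\ip{\hat F-F(m)}v^2\le\frac{\Ot(\lambda+r^2)}n\,v^\T Hv+\OO(R^2\kappa^{-6})\,|v|^2.
\]
Finally, $\lambda\ge1/\kappa$ gives $\lambda+r^2\le2\kappa r^2\lambda$ and $|v|^2\le\kappa^2\lambda\,v^\T Hv$. As $T=\OO(R)$, some $n=\Ot(\kappa r^2)$ achieves~\eqref{eq:mse}. Each sample costs $\OO(1)$ queries, and $\kappa r^2=r^{-(d-1)}=\kappa^{(d-1)/(d+1)}$.
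\end{proof}

\section{Proof of the Upper Bounds}\label{app:sampling}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The class of instances grows with $\kappa$. So we may assume that $\kappa$ exceeds a constant depending on $\Lambda$ and $\varepsilon$, and in part (i) also on $d$. Given an estimator satisfying~\eqref{eq:mse}, Proposition~\ref{prop:reduction}, Lemma~\ref{lem:field}(a), and~\eqref{eq:tilt} show that
\[
\E\,\mathsf{TV}(\pi_{\bar m},\pi)\le\frac2R+\frac{3\Lambda}{2R}\le\frac\varepsilon2.
\]

(i) Use the estimator of Proposition~\ref{prop:force}, which is called $T=\OO(\log\kappa)$ times. In the last line of Algorithm~\ref{alg:main}, recenter as in the proof of that proposition and sample from the surrogate $\hat\nu$ that Lemma~\ref{lem:weights} provides for $\pi_{\bar m}$. By that lemma and~\eqref{eq:tails}, $\mathsf{TV}(\hat\nu,\pi_{\bar m})=\Ot(\sqrt r)\le\varepsilon/2$. The number of queries is $\Ot(\kappa^{(d-1)/(d+1)})$ on every run. Theorem~\ref{thm:lower} with $k=d-1$ gives the matching lower bound.

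(ii) Now $W_\circ=0$, so $\pi_m\propto e^{-V_m}$ is explicit and has condition number at most $1+\Lambda$. By~\eqref{eq:poincare} and $\lambda_m\ge1/\kappa$, the average of $\nabla V$ over $n=\lceil\Lambda\kappa TR^5\rceil$ independent samples from $\pi_m$ satisfies~\eqref{eq:mse}. Algorithm~\ref{alg:main} thus needs $Tn+1$ samples in all.

Replace each exact sample by one with total variation error $\varepsilon/(2(Tn+1))$. Gradient descent followed by the Metropolis-adjusted Langevin algorithm produces such a sample with $\mathrm{poly}(d,\log\kappa)$ queries~\cite{DCWY}. By coupling, the replacements change the output law by at most $\varepsilon/2$. The total cost is $\kappa\,\mathrm{poly}(d,\log\kappa)$.
\end{proof}

\end{document}
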